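# SHARP CONDITIONS ON A VARIABLE DUAL PARAMETER FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the dual parameter may vary in the split common fixed point algorithm of Zhao, Zong, Muangchoo, Kumam and Cho. Let the parameters $\lambda_k\in(0,1]$ be bounded away from zero. Under the usual assumptions on step sizes and demiclosedness, the algorithm converges weakly for all consistent problems with quasi-averaged mappings if and only if an explicit tridiagonal quadratic form is bounded below on the unit ball of $\ell^4$. For directed operators, it suffices that $\sum_k(\lambda_*-\lambda_k)_+^2<\infty$, where $\lambda_*=(2-\sqrt3)/3$. Neither this constant nor the exponent $2$ can be improved. The constant is optimal even for linear firmly nonexpansive mappings on Euclidean spaces.

**Keywords.** Split common fixed point problem; Dual variable; Averaged mapping; Directed operator; Necessary and sufficient condition.

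**2020 Mathematics Subject Classification.** 47H09, 47J26, 47N10.

## 1. INTRODUCTION

The split common fixed point problem (SCFP) goes back to Censor and Segal [3]. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$ and mappings $U:H_1\to H_1$, $T:H_2\to H_2$, it asks for a point of
$$\Gamma=\{x\in F(U):Ax\in F(T)\},\tag{1.1}$$
where $F(\cdot)$ denotes the fixed point set. For metric projections, this is the split feasibility problem of Censor and Elfving [2], commonly solved by Byrne's CQ-algorithm [1].

In 2018, Zhao, Zong, Muangchoo, Kumam and Cho [13] adapted a primal-dual method of convex minimization [4, 8] to the SCFP. Their algorithm is the case $\lambda_k\equiv\lambda$ of
$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T)Ax_k,\\ z_k=y_k+(1-\lambda_k)v_k,\\ v_{k+1}=(I-U)z_k,\\ x_{k+1}=y_k-\lambda_kv_{k+1}.\end{cases}\tag{1.2}$$
They proved weak convergence when $\Gamma\ne\emptyset$, $0<\lambda\le1$, $U$ is $\alpha_1$-averaged with $\alpha_1\le\frac12$, $T$ is $\alpha_2$-averaged and
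$$0<\liminf_{k\to\infty}\gamma_k\le\limsup_{k\to\infty}\gamma_k<\frac1{\alpha_2\|A\|^2}.\tag{1.3}$$
They also observed that the result holds for directed operators with demiclosed complements. A self-adaptive step size was later introduced in [12]. For convex minimization, Li and Yan [7] found the optimal upper bound $4/3$ for a constant dual parameter, and Wen, Yue, Tang and Peng [11] studied a relaxed method with dynamic parameters.

In [13], the step size may jump freely within its range, while $\lambda$ is fixed. The experiments there show that the best $\lambda$ depends strongly on the problem and the starting point, so one would like to change it during the run. We find exactly how far this is possible for sequences in $(0,1]$ bounded away from zero. Assuming consistency, demiclosedness and (1.3), we prove the following.

1. Algorithm (1.2) converges weakly for all problems with $\alpha_1$-quasi-averaged $U$ and $\alpha_2$-quasi-averaged $T$ if and only if there is $K\ge 0$ such that
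$$\sum_{k=0}^{n-1}\lambda_k\Big[\Big(\frac1{\alpha_1}-\lambda_k\Big)\omega_{k+1}^2-2(1-\lambda_k)\omega_k\omega_{k+1}\Big]\ge-K\Big(\sum_{k=0}^n\omega_k^4\Big)^{1/2}\tag{J}$$
for all $n$ and all real $\omega_0,\dots,\omega_n$. Any $\alpha_1,\alpha_2\in(0,1)$ are allowed.
2. We characterize the compact sets within which $\lambda_k$ may vary arbitrarily. These sets are the same for quasi-averaged mappings and for linear averaged mappings on Euclidean spaces. For firmly nonexpansive mappings, $[a,1]$ is such a set if and only if $a\ge\lambda_*:=(2-\sqrt3)/3=0.0893\ldots$
3. For directed operators, $\lambda_k$ may fall below $\lambda_*$ by square-summable amounts, and the exponent $2$ is optimal.

Our starting point is the energy computation of [13]. The description of positive tridiagonal forms by weights is classical in the theory of chain sequences [5]. The idea of converting a failed quadratic inequality into a destabilizing time-varying perturbation is familiar from robust control [10]. The new point is a fourth-order estimate. Variable metric Fejér arguments [6] tolerate *summable* defects in the energy inequality, whereas (1.2) turns out to tolerate exactly the *square-summable* ones. To our knowledge, no necessary and sufficient condition on $\{\lambda_k\}$ was known.

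Section 2 contains definitions and lemmas. Section 3 proves convergence, and Section 4 gives the matching divergence theorems. Section 5 presents two further examples.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$.

**Definition 2.1.** Let $\alpha\in(0,1)$. A mapping $U:H\to H$ is *$\alpha$-averaged* if $U=(1-\alpha)I+\alpha S$ with $S$ nonexpansive or, equivalently,
$$\langle(I-U)x-(I-U)y,\,x-y\rangle\ge\frac1{2\alpha}\|(I-U)x-(I-U)y\|^2$$
for all $x,y\in H$. It is *$\alpha$-quasi-averaged* if $F(U)\ne\emptyset$ and this inequality holds for $x\in H$ and $y\in F(U)$. For $\alpha=\frac12$, these mappings are called *firmly nonexpansive* and *directed*, respectively.

**Definition 2.2.** The mapping $I-U$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $(I-U)x_k\to0$ imply $Ux=x$.

This holds for nonexpansive $U$, and for continuous $U$ in finite dimensions.

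Throughout, $\alpha_1,\alpha_2\in(0,1)$ are fixed and $\{\lambda_k\}\subset[a,1]$ for some $a>0$. We use the following assumption.

**(A)** $U$ is $\alpha_1$-quasi-averaged, $T$ is $\alpha_2$-quasi-averaged, $I-U$ and $I-T$ are demiclosed at the origin, $A\neq0$, $\Gamma\ne\emptyset$, and (1.3) holds.

**Definition 2.3.** The sequence $\{\lambda_k\}$ is *admissible* if, for all data satisfying (A) and all $x_0,v_0$, the sequence $\{x_k\}$ in (1.2) converges weakly to a point of $\Gamma$.

Put $b=1/\alpha_1>1$ and
$$c(\lambda)=\lambda(1-\lambda),\qquad d(\lambda)=\lambda(b-\lambda),\qquad c_k=c(\lambda_k),\qquad d_k=d(\lambda_k).$$
The left side of (J) is then
$$J_n(\omega)=\sum_{k=0}^{n-1}(d_k\omega_{k+1}^2-2c_k\omega_k\omega_{k+1}).$$
We say that (P) holds if there are nonnegative sequences $\{p_k\},\{q_k\},\{\varepsilon_k\}$ such that
$$p_kq_k\ge c_k^2,\qquad q_k+p_{k+1}=d_k+\varepsilon_k\quad(k\ge0),\qquad\sum_k\varepsilon_k^2<\infty.\tag{P}$$

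**Lemma 2.1.** [9] *Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\lim_k\|x_k-x\|$ exists for each $x\in\Gamma$ and all weak cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

Expanding a square gives the next lemma.

**Lemma 2.2.** *Let $z_k=y_k+(1-\lambda_k)v_k$ and $x_{k+1}=y_k-\lambda_kv_{k+1}$. For any $x^*$, put $\sigma_k=\langle v_{k+1},z_k-x^*\rangle-\frac b2\|v_{k+1}\|^2$. Then*
$$\|x_{k+1}-x^*\|^2=\|y_k-x^*\|^2-2\lambda_k\sigma_k-d_k\|v_{k+1}\|^2+2c_k\langle v_k,v_{k+1}\rangle.\tag{2.1}$$

**Lemma 2.3.** *Conditions* (J) *and* (P) *are equivalent. If they fail, there is $\{u_k\}\subset(0,1]$ with $\sum_ku_k^4=\infty$ and*
$$J_n(u)\le3-\sum_{k=0}^nu_k^4\qquad(n\ge1).\tag{2.2}$$

*Proof.* Under (P),
$$d_k\omega_{k+1}^2-2c_k\omega_k\omega_{k+1}\ge p_{k+1}\omega_{k+1}^2-p_k\omega_k^2-\varepsilon_k\omega_{k+1}^2.$$
Summation and the Cauchy–Schwarz inequality give (J).

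For an arbitrary $\{\lambda_k\}$, consider the system
$$u_0=1,\qquad d_{k-1}u_k+u_k^3=c_{k-1}u_{k-1}+c_ku_{k+1}+2^{-k}\quad(k\ge1).\tag{2.3}$$
The left side is strictly increasing in $u_k$. If all $u_j\in[0,1]$, the right side lies in $(0,1]$. Solving the $k$th equation for $u_k$ therefore defines an order-preserving self-map of $[0,1]^{\mathbb N}$. Its iterates from zero increase coordinatewise to a solution of (2.3) with $0<u_k\le1$.

Multiplying (2.3) by $u_k$ and summing, we obtain
$$J_n(u)=-\sum_{k=1}^nu_k^4-c_0u_1+c_nu_nu_{n+1}+\sum_{k=1}^n2^{-k}u_k,$$
which gives (2.2). Hence (J) implies $\sum_ku_k^4<\infty$. In turn, if $\sum_ku_k^4<\infty$, then (P) holds with
$$p_k=\frac{c_ku_{k+1}}{u_k},\qquad q_k=\frac{c_ku_k+2^{-k-1}}{u_{k+1}},\qquad\varepsilon_k=u_{k+1}^2.$$
Both assertions follow. $\square$

Given sequences as in (P), define for $k\ge1$
$$\kappa_k=\frac{p_k}{\lambda_{k-1}}-\frac b2,\qquad\psi_k=2\sqrt{\kappa_k^2+p_k}+\kappa_k,\qquad\Delta_k=\frac b2p_k-c_k(\kappa_k+1-\lambda_k),$$
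and
$$\begin{aligned}R_k(s,t)={}&(p_ks^2-2c_kst+q_kt^2)+c_k\big(\kappa_ks-(\kappa_{k+1}+\lambda_k)t\big)^2\\&+p_{k+1}|\Delta_{k+1}|t^2+(\varepsilon_k+\varepsilon_{k+1})(s+t)^2.\end{aligned}$$
Each of the four terms of $R_k$ is nonnegative.

**Lemma 2.4.** *There are $\theta\in(0,1)$ and $C\ge1$, depending only on $a$ and $b$, with the following property. If $\varepsilon_{k-1},\varepsilon_k,\varepsilon_{k+1}\le1$, then $C^{-1}\le\psi_k\le C$ and*
$$\psi_{k+1}t\le\theta\psi_ks+C\sqrt{R_k(s,t)}\qquad(s,t\ge0).\tag{2.4}$$

*Proof.* By homogeneity, assume $s+t=1$. The numbers $p_k,q_k,p_{k+1},q_{k+1}$ lie in $[0,b+1]$ and satisfy
$$p_kq_k\ge c_k^2,\quad q_k+p_{k+1}=d_k+\varepsilon_k,\quad p_{k+1}q_{k+1}\ge c_{k+1}^2,\quad q_{k+1}\le d_{k+1}+\varepsilon_{k+1}.$$
Regard them, together with $\lambda_{k-1},\lambda_k,\lambda_{k+1},\varepsilon_k,\varepsilon_{k+1},s,t$, as variables on the compact set defined by these constraints. On this set $\psi_k$ and $\psi_{k+1}$ are continuous and positive, since $p_j=0$ forces $\kappa_j=-b/2$. This gives the bounds on $\psi_k$.

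We claim that $R_k=0$ implies $\psi_{k+1}t<\psi_ks$. This is clear for $t=0$, so let $t>0$. Note that $\varepsilon_k=\varepsilon_{k+1}=0$.

Suppose that $\lambda_k<1$. The first term of $R_k$ is a positive semidefinite form, so its vanishing gives $p_ks^2=c_kst=q_kt^2$. The second term gives $\kappa_ks=(\kappa_{k+1}+\lambda_k)t$. Moreover, $q_k=d_k-p_{k+1}$ yields
$$(\kappa_{k+1}+\lambda_k)^2+q_k=\kappa_{k+1}^2+p_{k+1}.$$
Thus $(\kappa_k^2+p_k)s^2=(\kappa_{k+1}^2+p_{k+1})t^2$, and so $\psi_ks=\psi_{k+1}t+\lambda_kt>\psi_{k+1}t$.

Suppose that $\lambda_k=1$, and write $\ell=\lambda_{k+1}$. Then $q_k=0$, $p_{k+1}=b-1>0$ and $\Delta_{k+1}=0$. The last equality reads
$$b-1=\ell(1-\ell)(1-2\ell/b).$$
Hence $\ell<1$ and $b-1\le\ell(1-\ell)$. It follows that $b<2$, $b-\ell\le1-\ell^2$ and $b-1\le\ell(1-\ell)^2$. Therefore
$$p_{k+1}q_{k+1}\le(b-1)\ell(b-\ell)\le c_{k+1}^2(1-\ell^2)<c_{k+1}^2,$$
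a contradiction. This proves the claim.

By compactness, there is $\theta\in(0,1)$ such that $\psi_{k+1}t<\theta\psi_ks$ wherever $R_k=0$. On the compact set where $\psi_{k+1}t\ge\theta\psi_ks$, the function $R_k$ is therefore bounded away from zero. This gives (2.4). $\square$

For the last lemma, identify $\mathbb R^2$ with $\mathbb C$. Put $\bar\omega=\min\{1/8,1/b\}$ and
$$\beta(\omega)=\frac b2\omega^2+i\omega\sqrt{1-b^2\omega^2/4}\qquad(0\le\omega\le\bar\omega).$$
Then $|\beta(\omega)|=\omega$ and
$$\langle\beta(\omega)z,z\rangle=\frac b2|\beta(\omega)z|^2\qquad(z\in\mathbb C).\tag{2.5}$$

**Lemma 2.5.** *Let $\{\omega_k\}\subset[0,\bar\omega]$, $x_0=1$, $v_0=i\omega_0$ and*
$$z_k=x_k+(1-\lambda_k)v_k,\qquad v_{k+1}=\beta(\omega_{k+1})z_k,\qquad x_{k+1}=x_k-\lambda_kv_{k+1}.$$
*Then $|z_n|\ge|x_n|/2>0$ and, with $K_1>0$ depending only on $b$,*
$$\log|x_n|^2\ge-J_n(\omega)-K_1\sum_{k=0}^n\omega_k^4.\tag{2.6}$$

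*Proof.* The quotients $t_k=v_k/x_k$ and $h_k=v_{k+1}/x_k$ satisfy
$$h_k=\beta(\omega_{k+1})\big(1+(1-\lambda_k)t_k\big),\qquad x_{k+1}=(1-\lambda_kh_k)x_k,\qquad t_{k+1}=\frac{h_k}{1-\lambda_kh_k}.$$
By induction, $x_k\ne0$, $|t_k|\le2\omega_k$ and $|h_k|\le\frac54\omega_{k+1}$. In particular, $|z_k|\ge|x_k|/2$.

Fix $k$ and let $\mu=\max\{\omega_{k-2},\dots,\omega_{k+1}\}$, omitting negative indices here and below. The recursion gives $t_j=i\omega_j+O(\mu^2)$ for $j=k-1,k$. Substituting this back, we get
$$t_k=i\omega_k+r+O(\mu^3),\qquad h_k=i\omega_{k+1}+r'+O(\mu^3),$$
where $r,r'=O(\mu^2)$. Both $r$ and $r'$ are real, since they arise from $\operatorname{Re}\beta$ and from products of two imaginary numbers. By (2.1) and (2.5),
$$\frac{|x_{k+1}|^2}{|x_k|^2}=1-d_k|h_k|^2+2c_k\operatorname{Re}(t_k\overline{h_k})=1-d_k\omega_{k+1}^2+2c_k\omega_k\omega_{k+1}+O(\mu^4).$$
This quotient is bounded away from zero. Taking logarithms and summing proves (2.6). $\square$

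## 3. WEAK CONVERGENCE THEOREMS

We first show that (J) is sufficient.

**Theorem 3.1.** *Assume* (A), *and let $\{\lambda_k\}\subset[a,1]$ satisfy* (J). *Then the sequence $\{x_k\}$ generated by* (1.2) *converges weakly to a point of $\Gamma$, and*
$$\sum_k\|v_k\|^4<\infty,\qquad\sum_k\|(I-T)Ax_k\|^2<\infty.\tag{3.1}$$

*Proof.* By Lemma 2.3, there are sequences satisfying (P). Fix $x^*\in\Gamma$ and write $\bar x_k=x_k-x^*$ and $w_k=\|v_k\|$.

First, we derive an energy identity. Since $T$ is $\alpha_2$-quasi-averaged,
$$\tau_k:=\|\bar x_k\|^2-\|y_k-x^*\|^2\ge\gamma_k\Big(\frac1{\alpha_2}-\gamma_k\|A\|^2\Big)\|(I-T)Ax_k\|^2$$
whenever $\gamma_k\ge0$. By (1.3), we can choose $N_0\ge1$ and $C$ such that $\sum_{k\ge N_0-1}\varepsilon_k^2\le1$ and
$$\|(I-T)Ax_k\|^2+\|x_k-y_k\|^2\le C\tau_k\qquad(k\ge N_0).\tag{3.2}$$
Since $U$ is $\alpha_1$-quasi-averaged, the numbers $\sigma_k$ of Lemma 2.2 are nonnegative. By (P), so are
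$$G_k=p_kw_k^2-2c_k\langle v_k,v_{k+1}\rangle+q_kw_{k+1}^2.$$
Set $E_k=\|\bar x_k\|^2+p_kw_k^2$ and $D_k=\tau_k+2\lambda_k\sigma_k+G_k$. Then (2.1) becomes
$$E_{k+1}+D_k=E_k+\varepsilon_kw_{k+1}^2.\tag{3.3}$$

Next, for $N\ge N_0$ and $n\ge N+3$, put
$$M=\max_{N\le k\le n}(\|\bar x_k\|^2+w_k^2),\qquad D=\sum_{k=N}^{n-1}D_k.$$
We prove that
$$\sum_{k=N}^nw_k^4\le C(M+D)^2.\tag{3.4}$$
Here and below, $C$ and the constants in $O(\cdot)$ are independent of $N$, $n$ and the running index.

For $N\le j<n$, let $\delta_j=\sqrt{MD_j}+\varepsilon_jM$. By (3.3), $D_j\le CM$, so $D_j\le C\delta_j$. The matrix $P$ of the form $G_j$ is positive semidefinite and hence satisfies $P^2\le(p_j+q_j)P$. Therefore
$$\|p_jv_j-c_jv_{j+1}\|+\|q_jv_{j+1}-c_jv_j\|\le C\sqrt{D_j}.\tag{3.5}$$
By the triangle inequality, (3.5) also holds with $w$ in place of $v$. Consequently,
$$p_jw_j^2,\quad q_jw_{j+1}^2,\quad c_jw_jw_{j+1},\quad c_j\langle v_j,v_{j+1}\rangle\quad\text{differ by }O(\delta_j).\tag{3.6}$$

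From $\sigma_j\le D_j/(2a)$ and (3.2), we have
$$\langle\bar x_j,v_{j+1}\rangle=\frac b2w_{j+1}^2-(1-\lambda_j)\langle v_j,v_{j+1}\rangle+O(\delta_j).\tag{3.7}$$
Note that $\frac b2-\frac{q_j}{\lambda_j}=\kappa_{j+1}+\lambda_j-\frac{\varepsilon_j}{\lambda_j}$. Thus (3.6), (3.7) and the update of $x_{j+1}$ give
$$\begin{aligned}\langle\bar x_j,v_{j+1}\rangle&=(\kappa_{j+1}+\lambda_j)w_{j+1}^2+O(\delta_j),\\ \langle\bar x_{j+1},v_{j+1}\rangle&=\kappa_{j+1}w_{j+1}^2+O(\delta_j).\end{aligned}\tag{3.8}$$

Let $N+1\le k\le n-2$ and $\hat\delta_k=\delta_{k-1}+\delta_k+\delta_{k+1}$. We claim that
$$R_k(w_k,w_{k+1})\le C\hat\delta_k.\tag{3.9}$$
The first term of $R_k$ is at most $G_k\le C\delta_k$. The fourth is at most $4(\varepsilon_k+\varepsilon_{k+1})M\le4\hat\delta_k$.

For the second term, put $L=\kappa_kw_k-(\kappa_{k+1}+\lambda_k)w_{k+1}$. Take the inner product of $\bar x_k$ with the two vectors in (3.5) for $j=k$. By (3.8),
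$$\begin{aligned}p_k\kappa_kw_k^2&=c_k(\kappa_{k+1}+\lambda_k)w_{k+1}^2+O(\hat\delta_k),\\ c_k\kappa_kw_k^2&=q_k(\kappa_{k+1}+\lambda_k)w_{k+1}^2+O(\hat\delta_k).\end{aligned}$$
By (3.6), these relations say that $c_kw_{k+1}L$ and $c_kw_kL$ are $O(\hat\delta_k)$. Since $|L|\le C(w_k+w_{k+1})$, we get $c_kL^2\le C\hat\delta_k$.

For the third term, let $j=k+1$. Using (3.8), (3.5), (3.7) and (3.6) in turn, we obtain
$$p_j\kappa_jw_j^2=c_j\langle\bar x_j,v_{j+1}\rangle+O(\hat\delta_k)=\frac b2c_jw_{j+1}^2-(1-\lambda_j)p_jw_j^2+O(\hat\delta_k).$$
Multiply by $c_j$ and use $c_j^2w_{j+1}^2=p_j^2w_j^2+O(\delta_j)$, which follows from (3.5). The result is $p_j\Delta_jw_j^2=O(\hat\delta_k)$. This proves (3.9).

Lemma 2.4 now gives
$$\psi_{k+1}w_{k+1}\le\theta\psi_kw_k+C\hat\delta_k^{1/2}\qquad(N+1\le k\le n-2).$$
Apply Minkowski's inequality in $\ell^4$, use $\theta<1$, and bound $w_N,w_{N+1},w_n$ by $\sqrt M$. We find
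$$\sum_{k=N}^nw_k^4\le C\Big(M^2+\sum_{j=N}^{n-1}\delta_j^2\Big)\le C(M^2+MD),$$
which proves (3.4).

We now show that the iterates are bounded. Put $\nu_N=(\sum_{k\ge N}\varepsilon_k^2)^{1/2}$. By (3.3), (3.4) and the Cauchy–Schwarz inequality,
$$E_j+\sum_{k=N}^{j-1}D_k\le E_N+C\nu_N(M+D)\qquad(N\le j\le n).$$
We have $\|\bar x_j\|^2\le E_j$. Since $\sigma_j\ge0$ and $(1-\lambda_j)^2\le p_jq_j/a^2\le Cp_j$, we also have
$$w_{j+1}\le\frac2b\|z_j-x^*\|\le2\big(\|\bar x_j\|+(1-\lambda_j)w_j\big)\le C\sqrt{E_j}.$$
It follows that
$$M+D\le w_N^2+CE_N+C\nu_N(M+D).$$
Fix $N$ so large that $C\nu_N\le\frac12$. Then $M+D$ is bounded independently of $n$. Hence $\sum_kD_k$ converges, and (3.1) follows from (3.2) and (3.4).

Finally, $\sum_k\varepsilon_kw_{k+1}^2<\infty$, so $\{E_k\}$ converges by (3.3). Since $v_k\to0$ and $\{p_k\}$ is bounded, $\lim_k\|x_k-x^*\|$ exists for every $x^*\in\Gamma$. Moreover,
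$$z_k-x_k\to0,\qquad(I-U)z_k\to0,\qquad(I-T)Ax_k\to0.$$
By demiclosedness, every weak cluster point of $\{x_k\}$ lies in $\Gamma$. Lemma 2.1 completes the proof. $\square$

For $b=2$, direct expansion gives
$$c(\lambda)^2-\frac19\Big(d(\lambda)-\frac19\Big)=\Big(\lambda-\frac13\Big)^2(\lambda-\lambda_*)\Big(\lambda-\frac{2+\sqrt3}3\Big).\tag{3.10}$$

**Corollary 3.1.** *Assume* (A) *with $\alpha_1=\frac12$. If $\{\lambda_k\}\subset(0,1]$ and*
$$\sum_k(\lambda_*-\lambda_k)_+^2<\infty,$$
*then $\{x_k\}$ converges weakly to a point of $\Gamma$ and $v_k\to0$. In particular, $\lambda_k$ may be chosen arbitrarily in $[\lambda_*,1]$.*

*Proof.* The hypothesis implies $\inf_k\lambda_k>0$. Take
$$p_k=\tfrac19,\qquad q_k=\max\{9c_k^2,\,d_k-\tfrac19\},\qquad\varepsilon_k=(9c_k^2+\tfrac19-d_k)_+.$$
By (3.10), $\varepsilon_k\le C(\lambda_*-\lambda_k)_+$, so (P) holds. $\square$

**Corollary 3.2.** *A constant sequence $\lambda_k\equiv\lambda\in(0,1]$ is admissible if $\alpha_1\le1/(2-\lambda)$.*

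*Proof.* The hypothesis means $d(\lambda)\ge2c(\lambda)$. Take $p_k=c(\lambda)$, $q_k=d(\lambda)-c(\lambda)$ and $\varepsilon_k=0$. $\square$

**Remark 3.1.** Corollary 3.2 contains [13, Theorem 3.1], since $1/(2-\lambda)>\frac12$. A direct adaptation of the proof in [13] to variable parameters requires $\inf_k(\lambda_{k-1}-c_k)>0$. That covers all sequences in $[a,1]$ only when $a>\frac14$.

## 4. DIVERGENCE THEOREMS

In this section, we show that the conditions above cannot be weakened. We begin with an individual sequence.

**Theorem 4.1.** *Suppose that $\{\lambda_k\}\subset[a,1]$ violates* (J). *Then there is a smooth $\alpha_1$-quasi-averaged mapping $U:\mathbb R^2\to\mathbb R^2$ with $F(U)=\{0\}$ such that, for $A=T=I$ and a suitable starting point, algorithm* (1.2) *gives $\|x_k\|\to\infty$, whatever the step sizes.*

*Proof.* Take $\{u_k\}$ from Lemma 2.3. Choose $s>0$ with $2s\le\bar\omega$ and $16K_1s^2\le\frac12$. Consider the recursion of Lemma 2.5 with any
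$$\omega_k\in[su_k,\ s(1+2^{-k})u_k].$$
Then $J_n(\omega)\le s^2J_n(u)+C$, with $C$ independent of $n$. By (2.2) and (2.6),
$$\log|x_n|^2\ge\frac{s^2}2\sum_{k=0}^nu_k^4-3s^2-C\longrightarrow\infty.$$
Hence $|z_n|\to\infty$ as well. Also $v_k\neq0$ for all $k$.

Next, we choose the $\omega_k$ so that the points $z_k$ are distinct. Suppose that $z_0,\dots,z_k$ are distinct and $x_k\notin\{z_0,\dots,z_{k-1}\}$, which holds trivially for $k=0$. We have
$$x_{k+1}=x_k-\lambda_k\beta(\omega_{k+1})z_k,\qquad z_{k+1}=x_k+(1-\lambda_k-\lambda_{k+1})\beta(\omega_{k+1})z_k.$$
Since $\beta$ is injective, all but finitely many values of $\omega_{k+1}$ give $x_{k+1}\notin\{z_0,\dots,z_k\}$. The same holds for $z_{k+1}$ if $\lambda_k+\lambda_{k+1}\ne1$. Otherwise $z_{k+1}=x_k$, which differs from $z_0,\dots,z_{k-1}$ and from $z_k=x_k+\lambda_{k+1}v_k$. So the induction continues.

Finally, since the $z_k$ are distinct and tend to infinity, there are smooth functions $\chi_k:\mathbb C\to[0,1]$ with disjoint, locally finite supports and $\chi_k(z_k)=1$. Define
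$$\Omega(z)=\bar\omega-\sum_k(\bar\omega-\omega_{k+1})\chi_k(z),\qquad Uz=z-\beta(\Omega(z))z.$$
Then $0<\Omega\le\bar\omega$, so $U$ is smooth and $F(U)=\{0\}$. By (2.5), $U$ is $\alpha_1$-quasi-averaged. Since $\Omega(z_k)=\omega_{k+1}$, our sequence is generated by (1.2). $\square$

**Corollary 4.1.** *A sequence $\{\lambda_k\}\subset(0,1]$ with $\inf_k\lambda_k>0$ is admissible if and only if it satisfies* (J) *or, equivalently,* (P).

The mapping in Theorem 4.1 need not be averaged. If we prescribe the range of $\{\lambda_k\}$ instead of the sequence itself, linear averaged mappings suffice. Let
$$\mathcal P(\lambda)=\{p\in\mathbb R:\ p(d(\lambda)-p)\ge c(\lambda)^2\}.$$
This set is empty if $\lambda<2-b$. Otherwise it is the interval $[p_-(\lambda),p_+(\lambda)]\subset[0,d(\lambda)]$, where
$$p_\pm(\lambda)=\tfrac12\Big(d(\lambda)\pm\sqrt{d(\lambda)^2-4c(\lambda)^2}\Big),\qquad p_-(\lambda)\le c(\lambda)\le p_+(\lambda).$$

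**Theorem 4.2.** *Let $\Lambda\subset(0,1]$ be nonempty and compact.*

(a) *If $\bigcap_{\lambda\in\Lambda}\mathcal P(\lambda)\ne\emptyset$, then every sequence in $\Lambda$ is admissible.*

(b) *Otherwise there are a periodic sequence in $\Lambda$ with at most two values, linear mappings $U$ and $T$ on a Euclidean space that are $\alpha_1$- and $\alpha_2$-averaged, and a constant step size $\gamma\in(0,1/\alpha_2)$ such that, for $A=I$ and a suitable starting point, $\limsup_k\|x_k\|^{1/k}>1$.*

*Proof.* For (a), let $p$ lie in the intersection and take $p_k=p$, $q_k=d_k-p$, $\varepsilon_k=0$.

For (b), suppose first that some $\mathcal P(\lambda)$ is empty, that is, $d(\lambda)<2c(\lambda)$. Take $\lambda_k\equiv\lambda$, $T=I$ and $Uz=(1-\beta(s))z$ on $\mathbb C$. By (2.5), $U$ is $\alpha_1$-averaged. Lemma 2.5 with $\omega_k\equiv s$ gives
$$\log|x_n|^2\ge n\big(2c(\lambda)-d(\lambda)\big)s^2-K_1(n+1)s^4,$$
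which proves (b) for small $s>0$.

In the remaining case, two of the intervals are disjoint. Thus there are $\lambda',\lambda''\in\Lambda$ with
$$p':=p_+(\lambda')<p_-(\lambda'')=:p''.$$
Since $p''>0$, we have $\lambda''<1$. Since $p''\le c(\lambda'')\le1-\lambda''\le b-1=p_+(1)$, we also have $\lambda'<1$. Put $r'=p'/c(\lambda')\ge1$ and $r''=p''/c(\lambda'')\le1$.

First, we find a finite block on which $J$ is negative. Temporarily let $k\in\mathbb Z$, with $\lambda_k=\lambda'$ for $k<0$ and $\lambda_k=\lambda''$ for $k\ge0$. For $\vartheta\in(0,1)$, set
$$\omega_k=\vartheta^{|k|}(r')^k\quad(k\le0),\qquad\omega_k=\vartheta^k(r'')^k\quad(k\ge0).\tag{4.1}$$
If $p>0$ and $p(d-p)=c^2$, then
$$dt^2-2cst=pt^2-ps^2+p(s-ct/p)^2.$$
Use this with $p=p'$ for $k<0$ and $p=p''$ for $k\ge0$. The first two terms telescope, and we obtain
$$\sum_{k\in\mathbb Z}(d_k\omega_{k+1}^2-2c_k\omega_k\omega_{k+1})\le p'-p''+(p'+p'')\frac{1-\vartheta}{1+\vartheta}.\tag{4.2}$$
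This is negative for $\vartheta$ near $1$. After truncating $\omega$ and shifting the indices, we get $m=2n+1$ and $\omega_0,\dots,\omega_m$ such that
$$\lambda_k=\begin{cases}\lambda',&0\le k<n,\\ \lambda'',&n\le k<m,\end{cases}\qquad\omega_0=\omega_m=0,\qquad J_m(\omega)<0.\tag{4.3}$$
Extend $\{\lambda_k\}$ with period $m$.

Next, we realize this block by fixed linear mappings. Let $H=\mathbb R^m\oplus\mathbb Rf$ have the orthonormal basis $e_0,\dots,e_{m-1},f$, with indices taken modulo $m$. Define an orthogonal matrix $S$ and a skew-symmetric matrix $W_0$ by
$$Se_j=e_{j+1},\qquad Sf=-f,\qquad W_0e_j=\omega_jf,\qquad W_0f=-\sum_{j=0}^{m-1}\omega_je_j.$$
For skew-symmetric $W$, put $B(W)=W(I+\frac b2W)^{-1}$. Writing $z=h+\frac b2Wh$, we see that
$$\langle B(W)z,z\rangle=\frac b2\|B(W)z\|^2.\tag{4.4}$$
So $U=I-B(W)$ is $\alpha_1$-averaged.

Let $\Phi(W)$ be the linear map $(x_0,v_0)\mapsto(x_m,v_m)$ given by (1.2) with this $U$ and with the first line replaced by $y_k=Sx_k$. It depends smoothly on $W$. We have $\Phi(0)(x,v)=(S^mx,0)$ and
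$$\Phi(W)(e_0,0)=\Big(e_0-\sum_{k=0}^{m-1}\lambda_kS^{m-k-1}WS^{k+1}e_0,\ We_0\Big)+O(\|W\|^2).\tag{4.5}$$

On the space of skew-symmetric $W$ with $Wf=0$, consider
$$\mathcal LW=\sum_{k=0}^{m-1}\lambda_kS^{-k-1}WS^{k+1}.$$
This is a polynomial in the map $W\mapsto S^{-1}WS$, whose $m$th power is the identity on this space. Each eigenvalue of $\mathcal L$ thus has the form $\zeta\sum_k\lambda_k\zeta^k$ with $\zeta^m=1$. The sum is positive for $\zeta=1$. For $\zeta\ne1$, it equals $(\lambda'-\lambda'')(1-\zeta^n)/(1-\zeta)$, which is nonzero because $\gcd(n,m)=1$. Hence $\mathcal L$ is invertible.

For $g\in\operatorname{span}\{e_1,\dots,e_{m-1}\}$, let $W[g]=\mathcal L^{-1}(ge_0^{\mathsf T}-e_0g^{\mathsf T})$. Consider the equation
$$\big(\Phi(sW_0+W[g])-(1+\rho)I\big)(e_0+\eta f,\ v)=0\tag{4.6}$$
in the unknowns $g$, $\eta\in\mathbb R$, $\rho\in\mathbb R$ and $v\in H$. It holds when $s$ and all unknowns vanish. By (4.5) and $S^mf=-f$, the linear part of its left side at that point is
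$$\big(-g-\rho e_0+(s\xi-2\eta)f,\ \ W[g]e_0-v\big)$$
for a real constant $\xi$. For $s=0$, this is an invertible linear map of the $2m+2$ unknowns. By the implicit function theorem, (4.6) has a smooth solution for small $s$, with $\eta=O(s)$ and $g,\rho,v=O(s^2)$.

Along the orbit starting at $(e_0+\eta f,v)$, induction gives $x_k=e_k+O(s)$ and $v_k=s\omega_kf+O(s^2)$ for $0\le k\le m$. Since $S$ is orthogonal, (2.1) and (4.4) yield
$$\big((1+\rho)^2-1\big)\|x_0\|^2=\|x_m\|^2-\|x_0\|^2=-s^2J_m(\omega)+O(s^3).$$
Fix a small $s>0$ for which this is positive. For the corresponding $W$, the spectral radius of $\Phi(W)$ exceeds $1$.

Finally, keep $U=I-B(W)$ and let $T=(1-\alpha_2)I+\alpha_2S$. Then $I-\gamma(I-T)\to S$ as $\gamma\uparrow1/\alpha_2$. By continuity, the matrix of one period of (1.2) has spectral radius greater than $1$ for some $\gamma\in(0,1/\alpha_2)$. So some orbit $(x_k,v_k)$ grows exponentially along a subsequence. Since $v_{k+1}=(y_k-x_{k+1})/\lambda_k$, the same holds for $x_k$. $\square$

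Taking $\Lambda=\{\lambda\}$ shows that the bound in Corollary 3.2 is exact. We now turn to Corollary 3.1.

**Corollary 4.2.** *Let $\alpha_1=\alpha_2=\frac12$.*

(a) *For each $\lambda'\in(0,\lambda_*)$, there are a periodic sequence with values $\lambda'$ and $\frac13$, linear firmly nonexpansive $U,T$ on a Euclidean space and a constant step size $\gamma\in(0,2)$ for which* (1.2) *with $A=I$ has an unbounded orbit.*

(b) *There is a sequence in $[\lambda_*/2,\frac13]$ that is not admissible, although $\sum_k(\lambda_*-\lambda_k)_+^r<\infty$ for every $r>2$.*

*Proof.* We have $\mathcal P(\frac13)=[\frac19,\frac49]$. If $\lambda'<\lambda_*$, then $\frac19\notin\mathcal P(\lambda')$ by (3.10). The midpoint of $\mathcal P(\lambda')$ is $d(\lambda')/2<\lambda_*<\frac19$, so $p_+(\lambda')<\frac19$. Thus (a) follows from the construction in Theorem 4.2.

For (b), let $\eta_j=\frac{\lambda_*}2j^{-1/2}$ for $j\ge1$, and take $\lambda'=\lambda_*-\eta_j$, $\lambda''=\frac13$. At $\lambda'$, the left side of (3.10) equals $(\frac19-p_+(\lambda'))(\frac19-p_-(\lambda'))$. Hence $p''-p'\ge2\nu\eta_j$ for an absolute constant $\nu>0$. Moreover,
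$$r'\ge\frac{d(\lambda')}{2c(\lambda')}\ge1+\frac{\lambda_*}4,\qquad r''=\frac12.$$
We may therefore take $\vartheta=1$ in (4.1) and (4.2), and $\omega$ decays geometrically, uniformly in $j$. Truncation gives a block as in (4.3), of length $m_j=O(1+\log j)$, with
$$J_{m_j}(\omega)\le-\nu\eta_j,\qquad\sum_k\omega_k^4\le C.$$

Concatenate these blocks, multiplying the $j$th vector $\omega$ by $\sqrt{\eta_j}$. Over the first $l$ blocks, the left side of (J) is at most $-\nu\sum_{j\le l}\eta_j^2$, while $\sum_k\omega_k^4\le C\sum_{j\le l}\eta_j^2$. Since $\sum_j\eta_j^2=\infty$, condition (J) fails and Theorem 4.1 applies. On the other hand, for $r>2$,
$$\sum_k(\lambda_*-\lambda_k)_+^r\le\sum_jm_j\eta_j^r<\infty.\qquad\square$$

**Remark 4.1.** The viscosity modification in [13, Theorem 4.1] does not prevent the divergence in Theorem 4.2(b). With the zero contraction and weights $\beta_k\in[0,1)$ tending to $0$, it multiplies the $k$th iterate of a linear example by $\prod_{j<k}(1-\beta_j)$. The $k$th root of this product tends to $1$, so the exponential growth persists.

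## 5. EXAMPLES

The first example shows that some restriction on $\{\lambda_k\}$ is needed even for the split feasibility problem on the real line.

**Example 5.1.** Let $H_1=H_2=\mathbb R$ and $A=I$, and let $U$ and $T$ be the projections onto $\{0\}$ and $\mathbb R$. One step of (1.2) multiplies $(x_k,v_k)^{\mathsf T}$ by $M_{\lambda_k}$, where
$$M_\lambda=\begin{pmatrix}1-\lambda&-\lambda(1-\lambda)\\1&1-\lambda\end{pmatrix}.$$
The trace of $M_{1/2}M_0^{16}$ is $-3$. Hence $M_{1/2}M_\lambda^{16}$ has spectral radius greater than $1$ for small $\lambda>0$. Repeating sixteen steps with $\lambda$ followed by one step with $\frac12$ gives unbounded orbits, although each parameter alone gives convergence. We have not determined the exact threshold when both mappings are required to be projections. By this example and Corollary 3.1, it lies in $(0,\lambda_*]$.

The second example shows that the exponent $4$ in (3.1) cannot be lowered in general.

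**Example 5.2.** Let $\lambda_k\equiv\lambda\in(0,1)$ and $\alpha_1=1/(2-\lambda)$, so that $d(\lambda)=2c(\lambda)$. Regard $\ell^2(\mathbb C)$ as a real Hilbert space and take $A=T=I$. For $j\ge1$, put $s_j=2^{-j}\bar\omega$ and
$$(Uz)_j=(1-\beta(s_j))z_j,\qquad(x_0)_j=\frac1j,\qquad(v_0)_j=\frac{is_j}j.$$
The mapping $U$ is linear and $\alpha_1$-averaged, and Corollary 3.2 applies. Since $J_n$ vanishes on constant sequences, Lemma 2.5 in the $j$th coordinate gives
$$\|v_k\|\ge\frac{s_j}{2j}e^{-K_1/2}\qquad(1\le k\le s_j^{-4}).$$
Summing over these $k$ and letting $j\to\infty$ shows that $\sum_k\|v_k\|^r=\infty$ for every $0<r<4$.
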